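# Modes of the generalized Pareto likelihood: sharp limits on uniqueness for tail inference in time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peaks-over-threshold inference maximises or integrates the generalized Pareto (GP) likelihood of the $k$ excesses over an order statistic. Carl, Padoan and Rizzelli (2025) state that, for mixing time series, the consistent local maximiser is asymptotically the unique maximiser over all shapes $\gamma>-1$. We determine how far such uniqueness extends. For $k\ge2$ positive excesses the likelihood has at most $k-1$ local maxima, and this number is attained for every $k$. Now let the true shape exceed $-1/2$, assume the usual weighted approximation of the tail quantile process, and impose $\gamma\le\Gamma_n$ with $\Gamma_n\to\infty$. If $\Gamma_n=O(\sqrt k)$, then with probability tending to one this region contains exactly one local maximum, which is consistent and maximises the likelihood there. The order $\sqrt k$ is sharp. For $k=\lfloor n^\kappa\rfloor$ and any cap of larger order, or no cap, we construct independent data, with a smooth density satisfying the second-order condition, for which the maximum likelihood estimator diverges. The pseudo-posterior under a Gaussian shape prior and a gamma scale prior diverges too. For a Student moving average with odd $k=O(\log n)$, we find the exact thresholds at which a second mode appears and at which it takes over.

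## 1 Introduction

Assessing the risk of events beyond the observed range usually starts from a GP distribution fitted to the largest observations. A maximum likelihood estimator (MLE) is found by searching the parameter space, and a posterior is found by integrating over it. Both depend on the likelihood far from the true parameter, where local asymptotic theory says nothing.

The local theory for independent data is due to Smith (1987), Drees, Ferreira and de Haan (2004) and Zhou (2009). Global uniqueness was studied by Zhang and Shaby (2022) for the generalized extreme value family, and by Dombry, Padoan and Rizzelli (2023) for independent exceedances. Carl, Padoan and Rizzelli (2025), henceforth CPR, treat $\beta$-mixing series. Their Theorem 2.2 bounds the likelihood on the whole parameter space, their Corollary 2.3 concludes that the MLE is unique and consistent, and their Bayesian theory uses these bounds.

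Less is known for a fixed number of excesses. Grimshaw (1993) computes the MLE by a one-dimensional root search, and it is known that more than one local maximum can occur (see Belzile et al., 2023). To our knowledge the largest possible number has not been determined. For comparison, the Cauchy location–scale likelihood is unimodal (Copas, 1975).

This article makes three contributions. First, the largest number of modes for $k\ge 2$ positive excesses is exactly $k-1$. The extremal samples come from polynomial approximations to powers of $e^W$, where $W$ is the Lambert function.

Second, for true shape above $-1/2$, we find how large the parameter space can be. Under the standard approximation of the tail quantile process, the likelihood is asymptotically unimodal on $\{\gamma\le C\sqrt k\}$ for every $C>0$. When $k$ is a power of $n$, a counterexample shows that no range of larger order is safe, even for independent data. The global statements of CPR therefore need a hypothesis beyond those described in their main text (Remark 3.5), and we give a weak one that restores uniqueness and consistency.

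Third, serial dependence alone can cause the failure. It occurs for a first-order moving average of Student variables when $k$ is odd and grows slowly enough.

Section 2 sets out the framework and Section 3 states the results. All proofs are in the Supplement, Sections A–D.

## 2 Background

### 2.1 Model and assumptions

Let $(X_i)$ be stationary with continuous marginal distribution $F$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics. Let $k=k_n\to\infty$ with $k=o(n)$. For a scale $a_n>0$, the normalised excesses are
$$x_i=(X_{n-k+i,n}-X_{n-k,n})/a_n,\qquad i=1,\dots,k.$$
A bar denotes an average over $i$. The independence log-likelihood is
$$L(\gamma,\sigma)=-\log\sigma-(1+1/\gamma)\,\overline{\log(1+\gamma x/\sigma)},\qquad(\gamma,\sigma)\in\Theta=(-1,\infty)\times(0,\infty).$$
It is defined by continuity at $\gamma=0$, and equals $-\infty$ if $1+\gamma x_k/\sigma\le0$. The choice of $a_n$ only rescales $\sigma$ and adds a constant to $L$. A *mode* is a local maximiser in $\Theta$ at which $L$ is finite. We write $\Theta(\Gamma)=\Theta\cap\{\gamma\le\Gamma\}$.

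The true extreme value index is $\gamma_0>-1/2$ throughout. Put $U(t)=F^{\leftarrow}(1-1/t)$. The second-order condition (SOC) requires a function $a>0$, an index $\rho\le0$ and a function $\mathcal A\to0$ of constant sign such that, for $x>0$,
$$\lim_{t\to\infty}\frac1{\mathcal A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^{\gamma_0}-1}{\gamma_0}\right\}=\int_1^xv^{\gamma_0-1}\int_1^vw^{\rho-1}\,dw\,dv.$$

Our positive results use only one consequence of the standard assumptions. Let $q(t)=(t^{-\gamma_0}-1)/\gamma_0$, read as $-\log t$ if $\gamma_0=0$, and
$$B_n(t)=\sqrt k\left\{\frac{X_{n-\lfloor kt\rfloor,n}-X_{n-k,n}}{a_n}-q(t)\right\},\qquad0<t\le1.$$

**Quantile approximation (QA).** For every $\epsilon>0$ and every sequence $\delta_n\downarrow0$,
$$\sup_{0<t\le1}t^{\gamma_0+1/2+\epsilon}|B_n(t)|=O_{\mathbb P}(1),\qquad\sup_{1-\delta_n\le t\le1}|B_n(t)|=o_{\mathbb P}(1).$$

**Remark 2.1.** Suppose the data are independent, SOC holds and $\sqrt k\mathcal A(n/k)=O(1)$. By de Haan and Ferreira (2006, Section 2.4), there are $a_n\sim a(n/k)$ and, on a suitable probability space, Brownian motions $G_n$ such that, uniformly in $t$,
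$$B_n(t)=t^{-\gamma_0-1}G_n(t)-G_n(1)+O(1)\Psi(t)+o_{\mathbb P}(t^{-\gamma_0-1/2-\epsilon}).$$
Here $\Psi$ is deterministic and continuous, with $\Psi(1)=0$ and $\Psi(t)=O(t^{-\gamma_0-1/2})$. Hence QA holds. Under his $\beta$-mixing, tail dependence and bias conditions, Drees (2003, Theorem 2.1) gives the same expansion with a continuous Gaussian process in place of $G_n$ and no bias term. So QA holds there as well.

### 2.2 Preliminary facts on the profile likelihood

Let $0\le x_1\le\dots\le x_k$ with $x_k>0$. Following Grimshaw (1993), put $\tau=\gamma/\sigma\in I=(-1/x_k,\infty)$. Define
$$S(\tau)=\overline{\log(1+\tau x)},\qquad u(\tau)=\overline{(1+\tau x)^{-1}},\qquad s(\tau)=\frac{S(\tau)}\tau=\int_0^1\overline{x(1+v\tau x)^{-1}}\,dv.$$
The function $S$ increases from $-\infty$ to $\infty$, the function $u$ decreases from $\infty$, and $s>0$. In the coordinates $(\tau,\sigma)$,
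$$L=-\log\sigma-S(\tau)-s(\tau)/\sigma.$$
This increases in $\sigma$ up to $s(\tau)$ and then decreases. Since $\tau S'=1-u$, the profile and its derivative are
$$M=-\log s-S-1,\qquad M'=\frac{u(1+S)-1}{\tau^2s}\quad(\tau\ne0).\tag{2.1}$$
At a stationary point, $1+S=1/u>0$. The modes are therefore exactly the points $(\gamma,\sigma)=(S(\tau),s(\tau))$ with $\tau$ a local maximiser of $M$. If $x_1>0$, then $M(\tau)\to-\infty$ as $\tau\to\infty$.

We also use $g=1+S-1/u$, which satisfies
$$M'=\frac{ug}{\tau^2s},\qquad R:=\tau u^2g'=u^2(1-u)+\tau u'.\tag{2.2}$$

## 3 Modes of the likelihood

### 3.1 A fixed number of excesses

**Theorem 3.1.** *Let $k\ge2$.*

1. *If the excesses are positive and take $d$ distinct values, then $L$ has at most $d-1$ modes.*
2. *There is a non-empty open set of samples in $(0,\infty)^k$ on which $L$ has exactly $k-1$ modes.*

A root search that stops after a fixed number of roots can therefore miss modes.

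**Remark 3.2.** The construction rests on the fact that $M(\tau)=-1$ whenever $\tau\neq0$ and $S(\tau)=W(\tau)$, where $We^W=\tau$. The samples built in Section A.2 are small perturbations of one for which $S(\tau)=W(\tau)+O(\tau^{k+1})$. Its moments of order $j\le k$ are thus $j^j/j!$. As $k\to\infty$, its empirical distribution converges to the law on $[0,e]$ with these moments, for which $\mathbb E\log(1+\tau X)=W(\tau)$ on $(-1/e,\infty)$.

Representations of $W$ of this type are known (see Pakes, 2011). The consequence here is that the expected GP log-likelihood of this law is maximised on the whole curve $\sigma=e^{-\gamma}$, $\gamma>-1$. Every shape fits it equally well.

### 3.2 A growing number of excesses

**Theorem 3.3.** *Assume QA with $\gamma_0>-1/2$.*

1. *Let $\Gamma_n\to\infty$ with $\Gamma_n=O(\sqrt k)$. With probability tending to one, $\Theta(\Gamma_n)$ contains exactly one mode, and this mode is the unique maximiser of $L$ over $\Theta(\Gamma_n)$. In probability, it converges to $(\gamma_0,1)$ and the maximum converges to $-1-\gamma_0$.*
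2. *If also $\log^+(1/x_1)=O_{\mathbb P}(\sqrt k)$, the same conclusions hold on all of $\Theta$.*

The condition in part 2 is weak, since the smallest excess is ordinarily of order $1/k$. Without it, the range in part 1 cannot be enlarged.

To state this for Bayesian inference as well, consider priors on the shape and the unnormalised scale $\varsigma=a_n\sigma$ with density
$$\pi_1(\gamma)\,\pi_2(\varsigma/\hat s_n)/\hat s_n.\tag{3.1}$$
Here $\hat s_n$ is any positive statistic with $\log\hat s_n=O_{\mathbb P}(\log n)$, such as a constant or a consistent scale estimator. The functions $\pi_1,\pi_2$ are probability densities on $(-1,\infty)$ and $(0,\infty)$. For some $c>0$ we require $\pi_1(\gamma)\ge\exp(-\gamma^c)$ for large $\gamma$, and $\pi_2(v)\ge v^c$ for small $v$. A Gaussian shape prior restricted to $(-1,\infty)$, with a gamma scale prior, qualifies. The pseudo-posterior $\Pi_n$ is proportional to $e^{kL}$ times the prior.

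**Theorem 3.4.** *Let $\gamma_0>-1/2$, $0<\kappa<1$ and $k=\lfloor n^\kappa\rfloor$. Let $\Gamma_n\in(0,\infty]$ satisfy $\Gamma_n/\sqrt k\to\infty$. There is a distribution $F$ with a positive $C^\infty$ density in the interior of its support, satisfying SOC with index $\gamma_0$ and $\sqrt k\mathcal A(n/k)\to0$, such that independent samples from $F$ have the following properties for every $C>0$.*

1. *The supremum of $L$ over $\Theta(\Gamma_n)$ tends to $\infty$ in probability. With probability tending to one it is attained, and every maximiser has $\gamma>C\sqrt k$.*
2. *For every prior of the form (3.1), $\Pi_n(\gamma\le C\sqrt k)\to0$ in probability.*

Thus, for $k=\lfloor n^\kappa\rfloor$ and $\Gamma_n\to\infty$, the MLE over $\Theta(\Gamma_n)$ is consistent for all series satisfying QA **if and only if $\Gamma_n=O(\sqrt k)$**. For necessity, keep $\Gamma_n$ on a subsequence where $\Gamma_n/\sqrt k\to\infty$, replace it by $\infty$ elsewhere, and apply Theorem 3.4.

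The order $\sqrt k$ has a simple explanation. If $m$ excesses are zero, the likelihood is unbounded as $\sigma\to0$ at every shape $\gamma>(k-m)/m$. Degeneracy at ties is a familiar feature of such likelihoods. QA restricts the number of near-ties with the threshold to $o_{\mathbb P}(\sqrt k)$, and SOC allows this bound to be approached.

**Remark 3.5.** The main text of CPR describes its hypotheses as continuity of $F$, SOC or a weaker condition, $\beta$-mixing, and conditions on pairwise tail copulas. The formal list is in a supplement that we have not seen. Unless that list excludes near-ties, Theorem 3.4 contradicts the global bounds in their Theorem 2.2 and the last assertion of their Corollary 2.3. Their results on the local MLE are unaffected. When their adjusted posterior uses the induced prior, it is an affine image of $\Pi_n$, so for priors (3.1) the adjustment does not restore consistency.

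### 3.3 Near-ties caused by serial dependence

The density in Theorem 3.4 oscillates rapidly. In a time series, near-ties can occur even when the marginal distribution is entirely regular.

**Proposition 3.6.** *Let $X_i=\zeta_i+\zeta_{i-1}$, where the $\zeta_i$ are independent Student variables with $\nu>0$ degrees of freedom, so that $\gamma_0=1/\nu$. Let $k\to\infty$ through odd values with $k=O(\log n)$. Then QA holds, and the following statements hold with probability tending to one.*

1. *If $\liminf k/\log n>\gamma_0$, there is exactly one mode. If $\limsup k/\log n<\gamma_0$, there are at least two.*
2. *If $\liminf k\log\log n/\log n>\gamma_0$, the consistent mode is the unique maximiser over $\Theta$. If $\limsup k\log\log n/\log n<\gamma_0$, every maximiser over $\Theta$ has $\gamma>\sqrt k$.*

# Supplement

## A Proof of Theorem 3.1

### A.1 The upper bound

We count zeros with multiplicity. The rational function $u$ has $d$ simple poles, at the distinct points $-1/x_i$, all with positive residues. Hence $R$ in (2.2) has $d$ triple poles. It vanishes at infinity, so it has at most $3d-1$ finite zeros.

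Near a pole, $R\sim-u^3$. Thus $R$ runs from $-\infty$ to $+\infty$ between consecutive poles, which accounts for $d-1$ zeros outside $I$.

In $I$, therefore, $R$ has at most $2d$ zeros and $g'$ has at most $2d-1$. By Rolle's theorem $g$ has at most $2d$. By (2.2),
$$M'\text{ has at most }2d-2\text{ zeros in }I.\tag{A.1}$$
Any two local maxima are separated by a local minimum, so there are at most $d-1$ local maxima.

### A.2 The construction

Let $W$ be the principal branch of the Lambert function, analytic off $(-\infty,-1/e]$. For $|\tau|<1/e$, Lagrange inversion gives (Corless et al., 1996)
$$W(\tau)=\sum_{j\ge1}\frac{(-j)^{j-1}}{j!}\tau^j,\qquad e^{kW(\tau)}=\sum_{j\ge0}c_j\tau^j,\quad c_j=\frac{k(k-j)^{j-1}}{j!}.\tag{A.2}$$
The coefficients $c_0,\dots,c_{k-1}$ are positive, $c_k=0$, and $c_{k+1}$ has sign $(-1)^k$. Put
$$P_0(\tau)=\sum_{j<k}c_j\tau^j,\qquad D=e^{kW}-P_0.$$

**Step 1: $P_0$ has $k-1$ distinct negative zeros.** This polynomial is a partition function of the hard-rod gas, whose zeros were studied by Hauge and Hemmer (1963). We give a direct proof by the classical slow-oscillation argument for delay equations.

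For $t\ge0$ let $Z(t,\tau)=\sum_{0\le j\le t}(t-j)^j\tau^j/j!$, with $0^0=1$. Then $Z=1$ for $t\in[0,1]$, and comparing coefficients gives
$$\partial_tZ(t,\tau)=\tau Z(t-1,\tau)\quad(t>1),\qquad P_0(\tau)=Z(k,\tau)+\partial_tZ(k,\tau).$$

For $\tau\le0$ let $t_j(\tau)$ be the $j$th zero of $Z(\cdot,\tau)$, or $\infty$ if there is none. We have $t_1>1$. If $Z$ has a constant non-zero sign on $[t_j-1,t_j)$, then $\partial_tZ$ has the opposite sign on $[t_j,t_j+1)$, so $t_{j+1}>t_j+1$. By induction, all zeros are simple and $\partial_tZ(t_j,\tau)$ has sign $(-1)^j$. In particular, $\min\{t_j(\tau),k+1\}$ is continuous in $\tau$.

For integer $j\geq1$, the polynomial $Z(j,\cdot)$ has degree $j-1$ and positive leading coefficient. For very negative $\tau$, the values $Z(1,\tau),\dots,Z(k,\tau)$ therefore alternate in sign, and $t_{k-1}(\tau)<k$. Also $t_j(0)=\infty$ for all $j$.

Applying the intermediate value theorem successively, we find $r_{k-1}<\dots<r_1<0$ with $t_j(r_j)=k$. Then $P_0(r_j)$ has sign $(-1)^j$, while $P_0(0)=1$. The claim follows.

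**Step 2: $D$ changes sign at least $k-2$ times on $(0,\infty)$.** Let $\omega(z)=W(e^z)$ and
$$V(z)=\frac1{(k-1)!}\int_0^1\omega(z+\log v)(1-v)^{k-1}\,dv.$$
For $z<-1$ we have $V(z)=\sum_{j\ge1}(-j)^{j-1}e^{jz}/(j+k)!$. Comparison with (A.2) gives
$$D(e^z)=(-1)^kk\,e^{kz}V^{(k)}(z).$$
Both sides are real analytic, so this holds for all real $z$.

The function $p=\omega'=\omega/(1+\omega)$ increases from $0$ to $1$ and satisfies $p'=p(1-p)^2$. For $j\ge2$, the derivative $\omega^{(j)}$ is therefore a polynomial in $p$ that vanishes at $0$ and $1$. It follows that $V''>0$ and, by dominated convergence, that $V^{(j)}(\pm\infty)=0$ for all $j\ge2$. By Rolle's theorem, each differentiation beyond the second adds at least one sign change. This proves the claim.

Since $e^{kW}=(\tau/W)^k$ and $W\sim\log\tau$, we have $D>0$ for large $\tau$. So we can choose $0<y_1<\dots<y_{k-1}$ at which $D$ alternates strictly in sign, with $D(y_{k-1})>0$.

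**Step 3: splitting the zero of $D$ at the origin.** Let $\epsilon$ be small, with sign $(-1)^k$. Let $P_\epsilon$ be the polynomial of degree at most $k$ that interpolates $e^{kW}$ at $0,\epsilon,\dots,k\epsilon$. Then $P_\epsilon\to P_0$ coefficientwise as $\epsilon\to0$. The coefficient of $\tau^k$ is the divided difference
$$c_{k+1}\,\epsilon\,k(k+1)/2+O(\epsilon^2)>0.$$
By Step 1, $P_\epsilon$ has $k-1$ negative zeros. Its remaining zero is real, and is negative because all coefficients are positive. Since $P_\epsilon(0)=1$,
$$P_\epsilon(\tau)=\prod_{i=1}^k(1+\tau x_i)\quad\text{with all }x_i>0.$$
Take these $x_i$ as the sample. Their sum tends to $c_1=k$, so the interpolation nodes lie in $I$ for small $\epsilon$.

The function $e^{kW}-P_\epsilon$ has the following distinct non-zero roots in $I$:

- the $k$ non-zero nodes;
- $k-2$ roots between consecutive $y_j$;
- one root beyond $y_{k-1}$, because $e^{kW}=o(\tau^k)$ at infinity.

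At each of these $2k-1$ points, $S=W$ and $s=e^{-W}$, so $M=-1$. By Rolle's theorem $M'$ has $2k-2$ distinct zeros. By (A.1) they are simple and there are no others. They are therefore alternately minima and maxima, and exactly $k-1$ are maxima. Simple zeros persist under small changes of the sample, which completes the proof. ∎

## B Proof of Theorem 3.3

Let $H(x)=1-(1+\gamma_0x)_+^{-1/\gamma_0}$ for $x\ge0$. Its density $h$ is non-increasing, with $h(0)=1$. Let $x^*\le\infty$ be its endpoint, let $\xi\sim H$, and put $\underline\tau=-1/x^*=\min(\gamma_0,0)$. Write $H_n$ for the empirical distribution function of the $x_i$.

**Lemma B.1.** *Under QA, in probability,*
$$\log(k+x_k)\,\|H_n-H\|_\infty\to0,\qquad\sqrt k\,\sup_{x\ge0}\{H_n(x)-2x\}_+\to0,\qquad x_k\to x^*.\tag{B.1}$$

*Proof.* For $i<k$ put $t_i=1-i/k$, so that $x_i=q(t_i)+B_n(t_i)/\sqrt k$. Apply QA with $\epsilon=1/2$. For large $K$, with probability arbitrarily close to one,
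$$|x_i-q(t_i)|\le Kk^{-1/2}|q'(t_i)|\quad\text{for all }i<k.$$
Let $\eta=2^{\gamma_0+1}Kk^{-1/2}$. If $t_i>\eta$, this gives $q(t_i+\eta)\le x_i\le q(t_i-\eta)$, and so $|H(x_i)-i/k|\le\eta$. Monotonicity handles the remaining indices. Hence $\|H_n-H\|_\infty=O_{\mathbb P}(k^{-1/2})$.

Taking $t=1/(2k)$ gives $x_k=q(1/(2k))+O_{\mathbb P}(k^{\gamma_0+\epsilon})$ for every $\epsilon>0$. This proves the first limit, and the third when $\gamma_0<0$. When $\gamma_0\ge0$, the third follows from the first.

For $i\le k^{3/4}$, the second part of QA and the inequality $q(1-v)\ge v$ give $x_i\ge i/k-o_{\mathbb P}(k^{-1/2})$ uniformly. For $i>k^{3/4}$, with probability tending to one, $x_i\ge H(x_i)\ge i/(2k)$. These two bounds give the second limit. ∎

By the subsequence principle, it suffices to prove part 1 for deterministic samples satisfying (B.1). Define $\tau^-<0<\tau^+$ by
$$u(\tau^-)=k+1,\qquad S(\tau^+)=\Gamma_n,$$
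and let $J=[\tau^-,\tau^+]$.

**Step 1: the limiting profile.** Let $S_0,u_0,s_0,M_0$ be the functions of Section 2.2 with averages replaced by expectations under $H$. Then $S,u,s,M'$ converge to $S_0,u_0,s_0,M_0'$, locally uniformly on $(\underline\tau,\infty)$. For $\gamma_0<0$ this follows from weak convergence and $x_k\to x^*$. For $\gamma_0\ge0$ it follows from integration by parts, the first limit in (B.1), and (2.1).

Since $1-H(x)=(1+\gamma_0x)h(x)$, smooth monotone functions $f$ satisfy
$$\mathbb Ef(\xi)-f(0)=\mathbb E\{(1+\gamma_0\xi)f'(\xi)\}.$$
Put $Y=(1+\tau\xi)^{-1}$. Taking $f(x)=\log(1+\tau x)$ and $f(x)=(1+\tau x)^{-1}$ gives
$$S_0=\gamma_0+(\tau-\gamma_0)u_0,\qquad1-u_0=\gamma_0u_0+(\tau-\gamma_0)\mathbb EY^2.$$
Hence $u_0(1+S_0)-1=(\gamma_0-\tau)\operatorname{Var}Y$, and
$$M_0'(\tau)=\frac{\gamma_0-\tau}{s_0(\tau)}\operatorname{Var}\frac\xi{1+\tau\xi}.\tag{B.2}$$

**Step 2: the left end.** We have $\tau u'=\overline{(1+\tau x)^{-2}}-u\le ku^2-u$. Thus $R<0$ whenever $u\ge k+1$. At a stationary point $\tau\ne0$, (2.2) gives $M''=R/(\tau^3us)$. So $M$ has no local maximum with $\tau\le\tau^-$.

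At $\tau^-$, each $(1+\tau x_i)^{-1}$ is at most $k(k+1)$, and also at most $(1-x_i/x_k)^{-1}$. Therefore $-S(\tau^-)\le\int f\,dH_n$, where
$$f(x)=\min\{-\log(1-x/x_k),\ \log(k(k+1))\},\qquad0\le x\le x_k.$$
This function is monotone with variation $O(\log k)$. By (B.1),
$$-S(\tau^-)\le\int_0^1-\log(1-v)\,x_kh(vx_k)\,dv+o(1).$$
As $x_kh(vx_k)\le1/v$, dominated convergence shows that the integral tends to $-\underline\tau$. Thus
$$\liminf S(\tau^-)\ge\underline\tau>-1/2.\tag{B.3}$$
In particular, $M'(\tau^-)>0$ eventually, by (2.1).

**Step 3: the right end.** Uniformly in $\tau\ge1$,
$$u(\tau)\le H_n(\tau^{-1/2})+\tau^{-1/2}\le3\tau^{-1/2}+o(k^{-1/2}),\qquad S(\tau)\le\log\tau+S(1).$$
Since $S(1)=O(1)$, we have $\tau^+\to\infty$. If $\tau_n\to\infty$ with $\tau_n\le\tau^+$, then
$$u(\tau_n)\{1+S(\tau_n)\}\le3\tau_n^{-1/2}\{\log\tau_n+O(1)\}+o(k^{-1/2})(1+\Gamma_n)\to0.\tag{B.4}$$
This is the only use of $\Gamma_n=O(\sqrt k)$. It shows that $M'(\tau^+)<0$ eventually, so $J$ contains a stationary point. It also shows that the stationary points in $J$ stay bounded.

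**Step 4: all stationary points in $J$ are consistent.** Let $\tau_n\in J$ be stationary. We show that $\tau_n\to\gamma_0$ and $s(\tau_n)\to1$. Pass to a subsequence with $\tau_n\to\tau_*\in[\underline\tau,\infty)$.

If $\tau_*>\underline\tau$, then (B.2) gives $\tau_*=\gamma_0$, and $s(\tau_n)\to s_0(\gamma_0)=1$.

Suppose $\tau_*=\underline\tau$. By monotonicity, $\limsup S(\tau_n)\le S_0(\underline\tau+)=\underline\tau$. With (B.3), this gives $S(\tau_n)\to\underline\tau$. If $\gamma_0<0$, it follows that $s(\tau_n)\to1$, as required.

There remains the case $\gamma_0\ge0$, $\tau_n\to0$ and $S=S(\tau_n)\to0$. Put
$$\lambda_i=\log(1+\tau_nx_i)/\tau_n,\qquad r_i=\lambda_i/s(\tau_n),$$
with $\lambda_i=x_i$ if $\tau_n=0$. The $r_i$ are non-negative with mean one, and the empirical law of the $\lambda_i$ converges to $H$. Since $u=\overline{e^{-Sr}}$, stationarity gives
$$\overline{\psi_S(r)}=\frac1{1+S}\to1,\qquad\psi_S(r)=\int_0^r(r-v)e^{-Sv}\,dv.$$
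This also holds if $\tau_n=0$, because $M'(0)=\overline{x^2}/(2\bar x)-\bar x$.

By convexity, $\psi_S(r)/r$ increases in $r$. Also $\psi_S(r)\to r^2/2$ locally uniformly. Hence, for every $K>0$,
$$\limsup\overline{r\,\mathbf 1\{r>K\}}\le2/K.$$
Along a further subsequence $s(\tau_n)\to s_*$, where $\mathbb E\xi\le s_*\le\infty$ by Fatou's lemma. The last display gives $\mathbb E\min(\xi/s_*,K)\ge1-2/K$. Therefore $s_*=\mathbb E\xi<\infty$. Fatou's lemma applied to $\psi_S$ now gives $\mathbb E\xi^2\le2(\mathbb E\xi)^2$. This fails for every GP law with positive shape and finite mean. So $\gamma_0=0$ and $s_*=1$.

**Step 5: there is only one such point.** At a stationary point, $s'=-sS'$ and $S'=s+\tau s'$, so $s'=-s^2/(1+S)$. Using $S''=2s'+\tau s''$, we obtain
$$-M''=\frac{1+S}s\,s''-\frac{2s^2}{1+S}-\frac{s^2}{(1+S)^2}.$$
By Step 4 and Fatou's lemma,
$$\liminf s''(\tau_n)\ge2\int_0^1v^2\,\mathbb E\frac{\xi^3}{(1+v\gamma_0\xi)^3}\,dv=\frac4{(1+\gamma_0)(1+2\gamma_0)}.$$
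For $\gamma_0=0$ the value follows from $\mathbb E\xi^3=6$. Otherwise it follows from $\gamma_0s_0''=S_0''-2s_0'$ at $\tau=\gamma_0$, where
$$s_0'=-\frac1{1+\gamma_0},\qquad S_0''=-\frac2{(1+\gamma_0)(1+2\gamma_0)}.$$
Consequently
$$\liminf\{-M''(\tau_n)\}\ge\frac1{(1+\gamma_0)^2(1+2\gamma_0)}>0.$$

Eventually, then, every stationary point in $J$ is a strict local maximum. So there is exactly one, say $\hat\tau$. It uniquely maximises $M$ on $J$, and $M(\hat\tau)\to-1-\gamma_0$. By Step 2, it gives the only mode in $\Theta(\Gamma_n)$.

**Step 6: comparison with the rest of $\Theta(\Gamma_n)$.** Let $\tau\ge\tau^+$ and $0<\gamma\le\Gamma_n$. At fixed $\gamma$, the derivative of $L$ in $\log\tau$ is $\{u(1+\gamma)-1\}/\gamma$. It is negative by (B.4) and the monotonicity of $u$. So $L\le M(\tau^+)<M(\hat\tau)$ there.

Let $\tau^\circ<\tau^-$ solve $S(\tau^\circ)=-1$. By Step 2, the maximum of $M$ on $[\tau^\circ,\tau^-]$ is at an endpoint. The endpoint values satisfy
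$$M(\tau^-)<M(\hat\tau),\qquad M(\tau^\circ)=\log|\tau^\circ|<-\log x_k.$$
For $\tau<\tau^\circ$, the constraint $\gamma>-1$ gives $\sigma<1/|\tau|<s(\tau)$, so $L<\log|\tau|<-\log x_k$. Finally,
$$-\log x_k\to\log|\underline\tau|<-1-\gamma_0,$$
where $\log0=-\infty$. This proves part 1.

**Part 2.** It suffices to work on the event $x_1\ge e^{-C\sqrt k}$ for each fixed $C>0$. Take $\Gamma_n=3C\sqrt k$, so that eventually $\log\tau^+\ge2C\sqrt k$. For $\tau\ge\tau^+$,
$$u\le(\tau x_1)^{-1}\le\tau^{-1/2},\qquad S\le\log\tau+O(1).$$
Thus $u(1+S)<1$, and $M$ decreases on $[\tau^+,\infty)$. Together with the steps above, this gives the conclusions on all of $\Theta$. ∎

## C Proof of Theorem 3.4

**The distribution.** Let $t_n=n/k$ and $\rho=-\kappa/\{2(1-\kappa)\}$, so that $t_n^\rho\sim k^{-1/2}$. Choose a smooth, positive, non-increasing, slowly varying function $\ell$ that tends to zero so slowly that $\ell(t_n)^3\Gamma_n/\sqrt k\to\infty$. Put
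$$\mathcal A(t)=t^\rho\ell(t),\qquad\delta(t)=t^\rho\ell(t)^2,\qquad m=\lceil\sqrt k\,\ell(t_n)^3\rceil.$$
Then $\sqrt k\mathcal A(t_n)\to0$, and
$$m\to\infty,\qquad m/k=o(\delta(t_n)),\qquad\delta(t_n)=o(k^{-1/2}),\qquad k/m=o(\Gamma_n).\tag{C.1}$$
Define
$$U_0(t)=\int_1^tv^{\gamma_0-1}\exp\left\{\int_1^v\mathcal A(w)\frac{dw}w\right\}dv,\qquad a(t)=tU_0'(t).$$
Expanding the exponential in $\{U_0(tx)-U_0(t)\}/a(t)$ shows that $U_0$ satisfies SOC with these $a$ and $\mathcal A$.

Partition $[0,\infty)$ into cells $[z_j,z_{j+1}]$, where $z_1=0$ and $z_{j+1}=z_j+\delta(e^{z_j})$. Call the first fraction $j/(j+1)$ of the $j$th cell its *plateau*. Choose a $C^\infty$ function $\phi$ with $\phi'>0$ and $\phi(z_j)=z_j$, which increases by at most $\exp\{-\exp(z_j^2)\}$ over the $j$th plateau. To obtain one, start from a sufficiently small positive derivative and add a bump in the last part of each cell.

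Let $F$ have tail quantile function
$$U(t)=U_0\big(e^{\phi(\log t)}\big).$$
Its density is smooth and positive in the interior of its support. Since $|\phi(z)-z|=O(\delta(e^z))$,
$$U(t)-U_0(t)=O\{a(t)\delta(t)\}=o\{a(t)\mathcal A(t)\}.$$
So $U$ satisfies the same SOC. By Remark 2.1, QA holds with some $a_n\sim a(t_n)$.

**Near-ties at the threshold.** Write $X_i=U(e^{E_i})$, with $E_i$ independent standard exponential variables. Then $E_{n-k,n}=\log t_n+O_{\mathbb P}(k^{-1/2})$. Its density at $z$ is
$$(k+1)\,\mathbb P\{\mathrm{Bin}(n,e^{-z})=k+1\},$$
which is at most $C_0\sqrt k$ for a constant $C_0$, by Stirling's formula.

Fix $K$ and $\epsilon>0$. The cells that meet the window $|z-\log t_n|\le Kk^{-1/2}$ have widths asymptotic to $\delta(t_n)=o(k^{-1/2})$. For large $n$, the probability that $E_{n-k,n}$ lies in this window and in the last fraction $\epsilon$ of its cell is therefore at most $3C_0K\epsilon$. Moreover,
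$$\mathbb E(E_{n-k+m,n}-E_{n-k,n})=\sum_{j=k-m+1}^k\frac1j=o(\delta(t_n)).$$
Let $n\to\infty$, then $\epsilon\to0$, then $K\to\infty$. It follows that, with probability tending to one, $E_{n-k,n}$ and $E_{n-k+m,n}$ lie on the same plateau. That plateau has $z_j\sim(1-\kappa)\log n$. Hence, with probability tending to one,
$$0<x_1\le\dots\le x_m\le e^{-T},\qquad T=\exp\{(\log n)^{3/2}\}.\tag{C.2}$$
Note that $T$ grows faster than every power of $n$.

**The likelihood.** Consider the set
$$N_n=\{(\gamma,\sigma):\ 4k/m\le\gamma\le4k/m+1,\ \ \gamma e^{-T}\le\sigma\le2\gamma e^{-T}\}.$$
By (C.1), it lies in $\Theta(\Gamma_n)$ for large $n$. On $N_n$ we have $e^T/2\le\tau\le e^T$. By (C.2),
$$S(\tau)\le(1-m/k)T+S(1)+\log2.$$
With probability tending to one, uniformly on $N_n$,
$$L=\log\tau-\log\gamma-(1+1/\gamma)S(\tau)\ge\frac{3mT}{4k}-O_{\mathbb P}(\log k)\ge\frac{mT}{2k}.\tag{C.3}$$
The right side tends to infinity. By Theorem 3.3, on the other hand, $\sup_{\Theta(C\sqrt k)}L=O_{\mathbb P}(1)$.

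The set $\{L\ge mT/(2k)\}\cap\Theta(\Gamma_n)$ is therefore non-empty and lies in $\{\gamma>C\sqrt k\}$, with probability tending to one. It is also compact. Indeed $M(\tau)\to-\infty$ as $\tau\to\infty$, and for bounded $\tau\ge0$ we have $L\to-\infty$ as $\sigma\to0$ or $\sigma\to\infty$. This proves part 1.

**The posterior.** The prior is proper, so the integral of $e^{kL}$ over $\Theta(C\sqrt k)$ is at most $\exp\{O_{\mathbb P}(k)\}$. Since $\log(a_n/\hat s_n)=O_{\mathbb P}(\log n)$, the prior mass of $N_n$ is, with probability tending to one, at least
$$\exp\{-(5k)^c-(c+2)T\}.$$
By (C.3), the integral of $e^{kL}$ over $N_n$ is then at least
$$\exp\{mT/2-(c+2)T-(5k)^c\}.$$
This exceeds $e^T$ for large $n$, because $m\to\infty$. As $T/k\to\infty$, part 2 follows. ∎

## D Proof of Proposition 3.6

**The largest observations.** Let $\zeta_{(1)}>\zeta_{(2)}>\cdots$ be the ordered values of $\zeta_0,\dots,\zeta_n$. Put $r=(k+1)/2$ and $b=n^{3\gamma_0/4}$. The following events have probability tending to one.

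- No two adjacent $|\zeta_i|$ both exceed $b$, and $|\zeta_0|,|\zeta_n|\le b$. This holds because $\mathbb P(|\zeta_0|>b)=O(n^{-3/4})$.
- The value $\zeta_{(r+1)}$ and the gaps $\zeta_{(j)}-\zeta_{(j+1)}$, $j\le r$, all exceed $k^{-3}(n/k)^{\gamma_0}$, which is of larger order than $b$. Indeed, the Student tail quantile function satisfies $tU'(t)\asymp t^{\gamma_0}$. By Rényi's representation, the smallest of the top $r$ exponential spacings is exponential with rate $r(r+1)/2$.

On these events, each $\zeta_{(j)}$ with $j\le r$ produces two observations within $b$ of it. All other observations are at most $\zeta_{(r+1)}+b$. Thus
$$|X_{n-j,n}-\zeta_{(\lfloor j/2\rfloor+1)}|\le b,\qquad0\le j\le k.$$
The Student law satisfies SOC with $\rho=-2/\nu$, so the $\zeta_i$ satisfy QA with $r$ in place of $k$. The substitution $t\mapsto tk/(k+1)$ transfers QA to the $X_i$, with $a_n\asymp(n/k)^{\gamma_0}$, because $\sqrt k\,b/a_n\to0$.

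The threshold and the observation just above it both come from $\zeta_{(r)}$. Hence $x_1=|\zeta'-\zeta''|/a_n$, where $\zeta',\zeta''$ are the neighbours of $\zeta_{(r)}$ in time. Given the $r$ largest values and their positions, these neighbours are independent Student variables truncated above at $\zeta_{(r)}$. So $\log|\zeta'-\zeta''|=O_{\mathbb P}(1)$, and
$$T:=-\log x_1=\{\gamma_0+o_{\mathbb P}(1)\}\log n.$$
Also $x_2\ge k^{-4}$ with probability tending to one. With Lemma B.1, this gives $k^{-1}\sum_{i\ge2}|\log x_i|=O_{\mathbb P}(1)$.

**The profile.** Take $\Gamma_n=\sqrt k$. Section B covers all of $\Theta$ with $\tau\le\tau^+$. For $\tau=e^z\ge\tau^+$ we have $z\ge\sqrt k-O_{\mathbb P}(1)$ and, uniformly,
$$S=z-\frac{\min(z,T)}k+O_{\mathbb P}(1),\qquad u=\frac1{k(1+e^{z-T})}+O(k^4e^{-z}).$$
In particular, $\log\tau^+\sim\sqrt k=o_{\mathbb P}(T)$.

The function $z/(1+e^{z-T})$ is at most $T+1$, and is asymptotic to $T$ at $z=T-\log T$. Therefore
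$$\sup_{\tau\ge\tau^+}u(1+S)=\{1+o_{\mathbb P}(1)\}\,T/k+o_{\mathbb P}(1).$$
If this supremum is below one, (2.1) shows that there is no further mode. If it is above one, $M$ increases somewhere beyond $\tau^+$. Since $M\to-\infty$, there is then a second mode. This proves part 1.

In the same range,
$$M=z-\log S-S-1=\frac{\min(z,T)}k-\log z+O_{\mathbb P}(1).$$
The main term is convex for $z\le T$ and decreasing afterwards. Hence
$$\sup_{\tau\ge\tau^+}M=\max\left\{-\tfrac12\log k,\ \frac Tk-\log T\right\}+O_{\mathbb P}(1).$$
This tends to $-\infty$ in the first case of part 2 and to $+\infty$ in the second. The maximum over $\Theta(\sqrt k)$ tends to $-1-\gamma_0$, so part 2 follows. ∎
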